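\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Law}{\operatorname{Law}}
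\newcommand{\negl}{O(\varepsilon^\infty)}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Dimension Reduction and a Cascade of Limit Filters\\
for Multiscale Volatility Observed through Realized Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact filter of slow volatility factors when the data are realized variances, with no added observation noise. The model has one asset, an autonomous slow diffusion, and a dissipative elliptic fast diffusion of time scale $\varepsilon$. The log-price has no drift or leverage. It is sampled at step $\varepsilon$, and squared returns are aggregated over blocks of length $\delta\asymp\varepsilon^\alpha$. For every $\alpha\in(0,1)$ we construct a reduced filter that is free of the fast variable and approximates the posterior of the whole slow path in total variation. We then identify the limit of the exact filter for $\alpha$ outside the sequence $2/5,1/2,2/3,3/4,\dots$. Below $2/5$, under a nondegeneracy condition, the limit conditions on the path of the convexity-adjusted mean variance. Each threshold adds the paths of finitely many further cumulants of the fast dynamics. At $\alpha=j/(j+1)$ the limit is given by a Zakai equation, provided that the earlier cumulants are constant and the new ones bounded. Each of these transitions occurs in some model.
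\end{abstract}

\section{Introduction}
\label{sec:introduction}

Volatility has persistent components and rapidly mean-reverting ones \cite{FPSS}, and it is usually measured by summing squared returns over blocks of time \cite{BNS}. When a block is much longer than the fast time scale, one expects the fast factor to average out, so that the slow factors are seen only through the averaged variance. Zhang and Zhou \cite{ZZ} proved this for an idealized model in which each logarithmic block average is observed in Gaussian noise of variance of order $1/\delta$. They identified the convexity-adjusted observation map, obtained a Zakai limit for the reduced filter, and proposed the window $\delta\asymp\sqrt\varepsilon$. They left open the connection with actual realized measures.

An actual realized variance has an error that tends to zero, and the law of that error depends on the slow state. We show that this changes the answer. The fast variable can still be eliminated, but the reduced filter must retain more of the fast dynamics as the window shrinks, and its limit changes at an infinite sequence of window lengths.

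Consider slow factors $X_t\in\R^m$, fast factors $Y^\varepsilon_t\in\R^n$ and a log-price $U^\varepsilon_t$ that satisfy
\begin{align}
\dd X_t&=f(X_t)\dd t+\sigma_X(X_t)\dd W^X_t,\label{eq:slow}\\
\dd Y^\varepsilon_t&=\varepsilon^{-1}b(X_t,Y^\varepsilon_t)\dd t+\varepsilon^{-1/2}\tau(X_t,Y^\varepsilon_t)\dd W^Y_t,\label{eq:fast}\\
\dd U^\varepsilon_t&=v(X_t,Y^\varepsilon_t)^{1/2}\dd W^U_t,\label{eq:price}
\end{align}
with independent Brownian motions. The spot variance $v$ may be the exponential of a linear form, as in \cite{ZZ}. Prices are sampled at step $\varepsilon$. Any fixed multiple of $\varepsilon$ reduces to this case by rescaling $b$ and $\tau$. A block contains $N$ returns and has length $\delta=N\varepsilon$. The observations are
\begin{equation}
A_k:=\frac1N\sum_{i=(k-1)N+1}^{kN}\zeta_i,
\qquad
\zeta_i:=\frac{(U^\varepsilon_{i\varepsilon}-U^\varepsilon_{(i-1)\varepsilon})^2}{\varepsilon},
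\qquad k\le K:=\lfloor T/\delta\rfloor.
\label{eq:obs}
\end{equation}
Throughout, $T$ is fixed and $\delta\asymp\varepsilon^\alpha$ with $0<\alpha<1$. With $t_k:=k\delta$ and $\cF^A_k:=\sigma(A_1,\dots,A_k)$, the exact filter is $\pi^\varepsilon_k:=\Law(X_{t_k}\mid\cF^A_k)$.

Let $(\zeta^x_i)_{i\in\mathbb Z}$ be the stationary sequence of scaled squared returns when the slow state is frozen at $x$. Its \emph{bulk} and \emph{boundary cumulants} are, for $r,a,c\ge1$,
\begin{equation}
\begin{aligned}
\kappa_r(x)&:=\sum_{i_2,\dots,i_r\in\mathbb Z}\cum(\zeta^x_0,\zeta^x_{i_2},\dots,\zeta^x_{i_r}),\\
\beta_{a,c}(x)&:=\sum_{i_1,\dots,i_a\le0<i_{a+1},\dots,i_{a+c}}\cum(\zeta^x_{i_1},\dots,\zeta^x_{i_{a+c}}).
\end{aligned}
\label{eq:cumulants}
\end{equation}
Thus $\log\kappa_1$ is the convexity-adjusted map of \cite{ZZ}, while the $\beta_{a,c}$ describe the dependence between adjacent blocks. We give $\kappa_r$ the \emph{level} $r-2$ and $\beta_{a,c}$ the level $a+c$. For $j\ge-1$, let $F_j$ be the vector of all coefficients of level at most $j$.

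Under smoothness, dissipativity and ellipticity conditions, with the fast factor started in equilibrium (Assumption~\ref{ass:main}), we prove three results.
\begin{enumerate}
\item[(1)] \emph{Dimension reduction at every window exponent} (Theorem~\ref{thm:reduction}). For each $j\ge0$ there is an explicit filter $\bar\pi_k$ on $\R^m$ that uses the fast dynamics only through $F_j$. After localization, and up to an arbitrarily small power of $\varepsilon$, its total variation error is at most of order
\[
\sqrt{\varepsilon^{j+1}/\delta^{j+2}}+\sqrt{\varepsilon/\delta}.
\]
The bound holds for the posterior of the entire slow path and needs no identifiability.
\item[(2)] \emph{A cascade of limit filters} (Theorem~\ref{thm:cascade}). Put
\begin{equation}
\alpha_{-1}:=0,\qquad\alpha_0:=\tfrac25,\qquad\alpha_j:=\tfrac{j}{j+1}\quad(j\ge1).
\label{eq:thresholds}
\end{equation}
If $\alpha_j<\alpha<\alpha_{j+1}$, then $\pi^\varepsilon_K$ converges to $\Law(X_T\mid F_j(X_t),\,t\le T)$. For $j=-1$ we also require that $\sigma_X$ be invertible and that $\nabla\kappa_1$ not vanish.
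\item[(3)] \emph{Zakai limits at critical windows} (Theorem~\ref{thm:zakai}). Let $j\ge1$ and $\varepsilon^j/\delta^{j+1}\to\lambda\in(0,\infty)$. If $F_{j-1}$ is constant and $F_j$ is bounded, the limit is the classical filter that observes the coefficients of level $j$ in white noise.
\end{enumerate}
Table~\ref{tab:cascade} lists the first steps. Proposition~\ref{prop:sharp} gives models in which any prescribed finite number of consecutive steps are all distinct. In particular, the averaged variance alone describes the limit in general only for windows much longer than $\sqrt\varepsilon$.

\begin{table}[ht]
\centering
\caption{What the exact filter learns from blocks of length $\delta\asymp\varepsilon^\alpha$.}
\label{tab:cascade}
\begin{tabular}{ll}
\toprule
Window exponent & Paths revealed in the limit\\
\midrule
$0<\alpha<2/5$ & $\kappa_1$ (in the nondegenerate case)\\
$2/5<\alpha<1/2$ & $\kappa_1,\kappa_2$\\
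$1/2<\alpha<2/3$ & $\kappa_1,\kappa_2,\kappa_3$\\
$2/3<\alpha<3/4$ & $\kappa_1,\dots,\kappa_4,\ \beta_{1,1}$\\
$3/4<\alpha<4/5$ & $\kappa_1,\dots,\kappa_5,\ \beta_{1,1},\beta_{1,2},\beta_{2,1}$\\
\bottomrule
\end{tabular}
\end{table}

The exponents have a simple origin. A coefficient of level $j$ changes the law of a standardized block by $N^{-j/2}$, so $K$ blocks detect it when $KN^{-j}\to\infty$. The threshold $2/5$ is different because the motion of the slow factor masks the variance of the error. The proof has three parts.
\begin{enumerate}
\item[(i)] \emph{Cumulants along a rough slow path.} Freezing the slow state naively produces an error in the block mean that is too large to sum. A cancellation reduces it to $\sqrt\varepsilon$ in standardized units (Lemma~\ref{lem:cumulants}).
\item[(ii)] \emph{Elimination of the fast variable.} The Laplace transform of the block kernel has nearly rank one. The conditional law of the fast state therefore enters only through one analytic function, which obeys a contracting recursion (Proposition~\ref{prop:likelihood}).
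\item[(iii)] \emph{Matching information bounds.} The reduced likelihood shows that nothing beyond $F_j$ is visible. Local polynomial statistics show that all of $F_j$ is visible (Lemma~\ref{lem:visible}).
\end{enumerate}

Homogenization of filters with nonvanishing observation noise was developed by Park, Sowers and Namachchivaya \cite{PSN}, by Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY}, and for block averages in \cite{ZZ}. These works allow the fast factor to drive the slow one, and they allow vector observations. We treat neither, so our results do not contain theirs. Goggin \cite{Goggin} studied when weak convergence carries over to conditional expectations; see \cite{BG} for recent work on non-Gaussian noise. Kleptsina, Liptser and Serebrovski \cite{KLS} approached averaging of filters through total variation. Filters with exactly observed components are studied in \cite{CKX}.

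The closest precedent for the thresholds is the work of Duval and Hoffmann \cite{DH} and Duval \cite{Duval} on compound Poisson processes observed at a growing step. There, too, the central limit theorem gradually erases the higher moments. Those experiments have independent observations and a fixed parameter. Here the unknown is a random rough path and the blocks are dependent, which gives rise to the boundary cumulants and to the threshold $2/5$.

On the technical side, part (ii) is a sequential form of Nagaev's method \cite{Nagaev}; Edgeworth expansions for a single sum along an inhomogeneous chain are proved in \cite{DolHaf}. Part (iii) uses Good's formula for cumulants \cite{Good} and the covariance structure of integrated diffusions \cite{Gloter}. Our use of Malliavin calculus for block averages follows the spirit of \cite{GG}. The Gaussian weights and the Bayes quotient inequality are taken from \cite{ZZ}.

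\paragraph{Notation and Conventions.}
We put $I_k:=(t_{k-1},t_k]$ and
\[
\eta:=N^{-1/2},\qquad\ell:=\log(1/\varepsilon),\qquad L:=\lceil\ell^2\rceil.
\]
We write $a\prec b$, or $a=O_\prec(b)$, if for every $\iota>0$ we have $|a|\le C_\iota\varepsilon^{-\iota}b$ for small $\varepsilon$. A quantity is $\negl$ if it is $O(\varepsilon^p)$ for every $p$. A Borel set $\cX$ of paths $\bx=(x_t)_{t\le T}$ is \emph{regular} if it is bounded in $C^\gamma([0,T];\R^m)$ for every $\gamma<1/2$. The path $X$ lies in a regular set with probability arbitrarily close to one. Estimates are uniform in the block index and over a regular set. We use $\|\nu\|_{\TV}:=\sup_{|\varphi|\le1}|\nu(\varphi)|$ and write $d_{\BL}$ for the bounded-Lipschitz distance. The standard normal density is $\phi$, and $\He_r$ is the monic Hermite polynomial of degree $r$.

\paragraph{Organization of the Paper.}
Section~\ref{sec:setup} states the assumptions and defines the reduced filters. Section~\ref{sec:theory} proves the three theorems. Section~\ref{sec:examples} shows that every transition occurs, and Section~\ref{sec:discussion} lists what remains open.

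\section{Mathematical Setup and Reduced Filtering Formulation}
\label{sec:setup}

\subsection{Primitive Assumptions and Frozen Ergodicity}

Let $\cL_x:=b(x,\cdot)\cdot\nabla_y+\frac12\tau\tau^\top(x,\cdot):D_y^2$ be the frozen fast generator. Denote its semigroup by $P^x_t$ and its invariant law by $\mu_x$.

\begin{assumption}
\label{ass:main}
The system \eqref{eq:slow}--\eqref{eq:price} has the following properties.
\begin{enumerate}
\item[\textup{(D1)}] \emph{Smoothness.} The maps $f,\sigma_X,b,\tau,v$ are $C^\infty$, $v>0$, and \eqref{eq:slow} does not explode.
\item[\textup{(D2)}] \emph{Fast dissipativity and ellipticity.} For some $c_0,C_0>0$,
\[
\langle y,b(x,y)\rangle\le-c_0|y|^2+C_0,\qquad c_0I_n\preceq\tau\tau^\top(x,y)\preceq C_0I_n.
\]
\item[\textup{(D3)}] \emph{Growth.} Locally uniformly in $x$, the functions $b,\tau$ and each of their derivatives grow at most polynomially in $y$. The functions $v$, $1/v$ and each derivative of $v$ grow at most exponentially in $|y|$.
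\item[\textup{(D4)}] \emph{Initial law.} The pair $(X_0,Y^\varepsilon_0)$ is independent of the Brownian motions, and $Y^\varepsilon_0$ has conditional law $\mu_{X_0}$ given $X_0$.
\end{enumerate}
\end{assumption}

Fix a continuous path $\bx$, extended by constants outside $[0,T]$. Given $X=\bx$, the process $Y_s:=Y^\varepsilon_{\varepsilon s}$ is an inhomogeneous diffusion with generator $\cL_{x(s)}$, where $x(s):=x_{\varepsilon s}$. We extend it to negative times by stationarity, and write $P_{s,s'}$ for its transition kernels and $\nu_s$ for its marginal laws. Then
\begin{equation}
\zeta_i=J_i\xi_i^2,\qquad J_i:=\int_{i-1}^iv(x(s),Y_s)\dd s,
\label{eq:chi}
\end{equation}
where the $\xi_i$ are independent standard normal variables, independent of $Y$. Let $\sP_{\bx}$ be the resulting law of $(A_1,\dots,A_K)$.

Let $\cE$ be the algebra of smooth functions $g$ on $\R^n$ for which all the seminorms $\sup_ye^{-\vartheta|y|^2}|D^pg(y)|$, with $\vartheta>0$ and $p\ge0$, are finite. It contains $v(x,\cdot)$. The operator $\cL_x$ and its $x$-derivatives act continuously on it.

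\begin{lemma}
\label{lem:ergodic}
Under Assumption~\ref{ass:main}, the following hold uniformly over points $x$ and continuous paths $\bx$ in a fixed ball.
\begin{enumerate}
\item[\textup{(a)}] We have $\sup_s\E e^{\vartheta|Y_s|^2}\le C$ for some $\vartheta>0$, and
\begin{equation}
\|P_{s,s+t}(y,\cdot)-P_{s,s+t}(y',\cdot)\|_{\TV}\le Ce^{-ct}(1+|y|^2+|y'|^2).
\label{eq:mixing}
\end{equation}
At integer times, \eqref{eq:mixing} remains true if $Y$ is projected after each unit step onto a centered ball of radius at least one.
\item[\textup{(b)}] We have $|\cum(\zeta_{i_1},\dots,\zeta_{i_r})|\le C_r\exp(-c_r\max_{p,q}|i_p-i_q|)$.
\item[\textup{(c)}] The operators $P^x_t$, $t\ge0$, are equicontinuous on $\cE$, and $P^x_tg-\mu_x(g)$ decays exponentially in each seminorm. Both $P^x_tg$ and $\mu_x(g)$ are smooth in $x$, and the derivatives grow at most polynomially in $t$.
\item[\textup{(d)}] The functions $\kappa_r$ and $\beta_{a,c}$ are smooth, and $\kappa_2\ge2\kappa_1^2>0$.
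\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We begin with mixing. By (D2), both $V=|y|^2$ and $V=e^{\vartheta|y|^2}$ with $\vartheta$ small satisfy $\cL_xV\le-cV+C$. This gives the moment bound. The lower bound for Dirichlet heat kernels \cite{Aronson} shows that, from starting points in any bounded set, each unit-step kernel dominates a fixed multiple of Lebesgue measure on the unit ball.

A kernel with such a drift and minorization condition is a strict contraction in a $V$-weighted total variation norm. The weight and the contraction factor depend only on the constants in the two conditions \cite[Theorem~1.3]{HM}. Composing the kernels gives \eqref{eq:mixing}. Projection preserves both conditions.

It follows that $(\zeta_i)$ is exponentially strongly mixing, with bounded moments of every order. Split a tuple of indices at its largest gap. The cumulant would vanish if the two groups were independent, so Davydov's covariance inequality \cite[Chapter~1]{Rio} gives (b).

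\emph{Step 2.} We turn to regularity. The bounds in (c) for seminorms with $p=0$ follow from Step~1 with $V=e^{\vartheta|y|^2}$. For $p\ge1$, apply the local parabolic Schauder estimates \cite{Krylov} on cylinders of radius $(1+|y|)^{-C_p}$, including those that meet $t=0$. By (D3) the rescaled coefficients are uniformly smooth. Scaling back costs a polynomial factor, which is absorbed by increasing $\vartheta$ slightly.

Iterating the identity
\[
P^{x'}_tg-P^x_tg=\int_0^tP^{x'}_s(\cL_{x'}-\cL_x)P^x_{t-s}g\dd s
\]
shows that $P_t^xg$ is smooth in $x$, with derivatives of polynomial growth in $t$. By interpolation, a series converges in $C^\infty_{\mathrm{loc}}$ if its terms decay exponentially and each of their derivatives grows polynomially. Apply this first to $\mu_x(g)=g(0)+\sum_{i\ge0}(P^x_{i+1}g-P^x_ig)(0)$. Frozen joint moments are constant multiples of integrals of $\mu_x(vP^x_{s_1}(vP^x_{s_2}(\cdots)))$, so the same principle applies to \eqref{eq:cumulants}.

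Finally, $\zeta_i=J_i+J_i(\xi_i^2-1)$. The second terms are uncorrelated with each other and with $(J_i)$, so $\kappa_2\ge2\E J_0^2\ge2\kappa_1^2$.
\end{proof}

\subsection{Effective Likelihood and Reduced Filter}

Fix an order $j\ge0$. For a path $\bx$, write $\langle g\rangle_k:=\delta^{-1}\int_{I_k}g(x_t)\dd t$ and define
\begin{equation}
\bar v_k:=\langle\kappa_1\rangle_k,\qquad\sigma_k^2:=\langle\kappa_2\rangle_k,\qquad Z_k:=\frac{\sqrt N(A_k-\bar v_k)}{\sigma_k}.
\label{eq:residual}
\end{equation}
The standardized coefficients are $\hat\kappa_r:=\kappa_r\kappa_2^{-r/2}$ and $\hat\beta_{a,c}:=\beta_{a,c}\kappa_2^{-(a+c)/2}$. In the next display they are evaluated at $x_{t_k}$ and clipped to $[-\ell,\ell]$. On a regular set the clipping is inactive for small $\varepsilon$. Let $[\,\cdot\,]_j$ denote truncation of a formal power series in $\eta$ after the term $\eta^j$, and set
\begin{equation}
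\begin{gathered}
\cB_k(w,u):=\sum_{a,c\ge1}\eta^{a+c}\hat\beta_{a,c}\frac{w^au^c}{a!\,c!},
\qquad
\sC_k(w,u):=\bigl[e^{\cB_k(w,u)}\bigr]_j,\\
\sE_k(w):=\Bigl[\exp\Bigl(\sum_{r\ge3}\eta^{r-2}\hat\kappa_r\frac{w^r}{r!}-\cB_k(w,w)\Bigr)\Bigr]_j.
\end{gathered}
\label{eq:polynomials}
\end{equation}
The polynomials $\sE_k$ and $\sC_k$ involve only $F_j(x_{t_k})$. For a polynomial $G$, put
\[
\cH_z[G]:=\int_\R G(z+\mathrm i\omega)\phi(\omega)\dd\omega,\qquad\text{so that}\qquad\cH_z[w^r]=\He_r(z).
\]
Starting from $\varrho_0:=1$, define polynomials in $u$ by
\begin{equation}
\varrho_k(u):=\frac{\sqrt N}{\sigma_k}\,\phi(Z_k)\,\mathbf 1_{\{|Z_k|\le\ell\}}\,
\cH_{Z_k}\bigl[\sE_k\,\varrho_{k-1}\,\sC_k(\cdot,u)\bigr].
\label{eq:recursion}
\end{equation}
The \emph{reduced likelihood of order $j$} is $\varrho_k(0)$. The reduced posterior $\bar\Pi_k$ is the law of $X$ reweighted by $\varrho_k(0)$ and normalized; if the weight vanishes almost surely, we take the prior. The reduced filter $\bar\pi_k$ is its marginal at time $t_k$.

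The recursion \eqref{eq:recursion} is linear, and $\varrho_k$ has at most $\max(j,1)$ coefficients. By the Markov property of $X$, computing $\bar\pi_k$ therefore amounts to propagating $\max(j,1)$ signed measures on $\R^m$ under the slow dynamics. Order zero is a Gaussian likelihood, and order one adds skewness. Dependence between blocks first appears at order two.

\begin{lemma}
\label{lem:wellposed}
For small $\varepsilon$, uniformly over all continuous paths, $\varrho_K(0)$ is the density of a positive measure $\bar\sP_{\bx}$ on $\R^K$ of mass $1+\negl$. In the variables $Z_k$ this density is $\prod_k\bar p_k(Z_k)$ on $[-\ell,\ell]^K$, where $\sR_0=1$ and
\begin{equation}
\bar p_k(z)=\phi(z)\cH_z[\sE_k\sR_{k-1}],
\qquad
\sR_k(u)=1+\frac{\cH_{Z_k}[\sE_k\sR_{k-1}(\sC_k(\cdot,u)-1)]}{\cH_{Z_k}[\sE_k\sR_{k-1}]}.
\label{eq:normalized}
\end{equation}
The coefficients of $\sE_k-1$, $\sC_k-1$ and $\sR_k-1$ are $O_\prec(\eta)$.
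\end{lemma}

\begin{proof}
The bounds for $\sE_k$ and $\sC_k$ follow from the clipping. If the coefficients of $\sR_{k-1}-1$ are at most $\sqrt\eta$, then $\cH_z[\sE_k\sR_{k-1}]=1+o(1)$ for $|z|\le\ell$. The coefficients of $\sR_k-1$ are then $O_\prec(\eta)$, which closes the induction. Formula \eqref{eq:normalized} is \eqref{eq:recursion} written for $\sR_k=\varrho_k/\varrho_k(0)$. Since $\int\phi(z)\cH_z[G]\dd z=G(0)$ and $\sE_k(0)=\sR_{k-1}(0)=1$, each $\bar p_k$ has mass $1+\negl$ on $[-\ell,\ell]$.
\end{proof}

\section{Convergence Theory for the Realized-Variance Filter}
\label{sec:theory}

\subsection{Main Convergence Theorems}

Let $\Pi^\varepsilon_k$ be the conditional law of the path $(X_t)_{t\le T}$ given $\cF^A_k$.

\begin{theorem}[Dimension reduction in total variation]
\label{thm:reduction}
Let Assumption~\ref{ass:main} hold, let $\delta\asymp\varepsilon^\alpha$ with $0<\alpha<1$, and fix an order $j\ge0$. For every regular set $\cX$ and every $\iota>0$, there is a constant $C$ such that, for small $\varepsilon$,
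\begin{equation}
\max_{k\le K}\E\|\Pi^\varepsilon_k-\bar\Pi_k\|_{\TV}
\le C\varepsilon^{-\iota}\Biggl[\sqrt{\frac{\varepsilon^{j+1}}{\delta^{j+2}}}+\sqrt{\frac\varepsilon\delta}\Biggr]+6\,\Prob(X\notin\cX).
\label{eq:main}
\end{equation}
In particular, the left side tends to zero if $\alpha<\alpha_{j+1}$.
\end{theorem}

\begin{theorem}[Cascade of limit filters]
\label{thm:cascade}
Let Assumption~\ref{ass:main} hold, let $j\ge-1$, and let $\delta\asymp\varepsilon^\alpha$ with $\alpha_j<\alpha<\alpha_{j+1}$. If $j=-1$, assume also that $\sigma_X(x)$ is an invertible matrix and $\nabla\kappa_1(x)\ne0$ for every $x$. Then
\begin{equation}
\lim_{\varepsilon\to0}\E\,d_{\BL}\Bigl(\pi^\varepsilon_K,\ \Law\bigl(X_T\bigm|F_j(X_t),\,t\le T\bigr)\Bigr)=0.
\label{eq:cascade}
\end{equation}
\end{theorem}

\begin{remark}[Concentrating posteriors]
The path of $F_j(X)$ reveals its own quadratic variation and may already determine $X$. In such a model the later limits in \eqref{eq:cascade} all equal $\delta_{X_T}$. Theorem~\ref{thm:reduction} remains informative there, because total variation controls the posterior at whatever scale it concentrates. At the window $\delta\asymp\sqrt\varepsilon$, order one suffices and the localized error is $O_\prec(\varepsilon^{1/4})$.
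\end{remark}

In the next two subsections we condition on $X=\bx$, where $\bx$ lies in a regular set. Thus $|x(s)-x(s')|\prec\sqrt{\varepsilon(1+|s-s'|)}$.

\subsection{Block Cumulants along a Slow Path}

Write $\Sigma_k:=NA_k$. Let $\cum_{a,c}(\Sigma_k,\Sigma_{k+1})$ be the joint cumulant with $a$ copies of $\Sigma_k$ and $c$ copies of $\Sigma_{k+1}$.

\begin{lemma}
\label{lem:cumulants}
For fixed $r\ge2$ and $a,c\ge1$,
\begin{align}
\E\Sigma_k&=N\bar v_k+O_\prec(\sqrt\delta),\label{eq:c1}\\
\cum_r(\Sigma_k)&=N\langle\kappa_r\rangle_k-\sum_{p=1}^{r-1}\binom rp\beta_{p,r-p}(x_{t_k})+O_\prec(N\sqrt\varepsilon),\label{eq:cr}\\
\cum_{a,c}(\Sigma_k,\Sigma_{k+1})&=\beta_{a,c}(x_{t_k})+O_\prec(\sqrt\varepsilon).\label{eq:cac}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} We first freeze the slow state over times of order $L$. For $g\in\cE$, It\^o's formula gives
\begin{equation}
P_{s',s}g-P^x_{s-s'}g=\int_{s'}^sP_{s',t}(\cL_{x(t)}-\cL_x)P^x_{s-t}g\dd t.
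\label{eq:duhamel}
\end{equation}
Taking $s'=s-L$ and using Lemma~\ref{lem:ergodic}(c), we obtain
\begin{equation}
\nu_s(g)-\mu_x(g)=\int_0^L\nu_{s-t}\bigl((\cL_{x(s-t)}-\cL_x)P^x_tg\bigr)\dd t+\negl.
\label{eq:response}
\end{equation}
If $|x-x(s)|\prec\sqrt\varepsilon$, the right side is $O_\prec(\sqrt\varepsilon)$, uniformly on bounded subsets of $\cE$.

Consider a joint moment of the variables $v(x(s_i),Y_{s_i})$ with all $s_i$ within $O(L)$ of $s$. Replace the functions and kernels by their frozen versions, starting from the latest time. By \eqref{eq:duhamel}, each replacement has pointwise error $O_\prec(\sqrt\varepsilon)e^{\vartheta|y|^2}$, with $\vartheta$ as small as we wish. Then replace the initial law by \eqref{eq:response}. This shows that a cumulant of the $\zeta_i$ with indices within $O(L)$ of $s$ differs from its frozen value by $O_\prec(\sqrt\varepsilon)$.

By Lemma~\ref{lem:ergodic}(b), tuples of diameter greater than $L$ contribute $\negl$ to all our sums. This proves \eqref{eq:cac}.

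For \eqref{eq:cr}, first let $i_1$ range over the block and the other indices over $\mathbb Z$. The result is $N\langle\kappa_r\rangle_k+O_\prec(N\sqrt\varepsilon)$. We must subtract the tuples that cross one of the two ends and have $i_1$ inside the block. Freezing both ends at $x_{t_k}$ costs $O_\prec(\sqrt\delta)$, and $\sqrt\delta\le N\sqrt\varepsilon$. After translation, the two families together consist of all tuples that cross the origin, each counted once. Their sum is $\sum_p\binom rp\beta_{p,r-p}$.

\emph{Step 2.} For the mean we need one more order. Use \eqref{eq:response} with $x=x(s)$ and $g=v(x,\cdot)$. Expand $\cL_{x(s-t)}$ to first order about $x$, and replace $\nu_{s-t}$ by $\mu_x$ using Step~1. This gives
\[
\E v(x(s),Y_s)-\kappa_1(x(s))=\int_0^Lq_t(x(s))\cdot\bigl(x(s-t)-x(s)\bigr)\dd t+O_\prec(\varepsilon),
\]
where $q_t(x):=\mu_x\bigl((\nabla_x\cL_x)P^x_tv(x,\cdot)\bigr)$. For $t\le L$, the supremum and the Lipschitz constant of $q_t$ on a ball are $O_\prec(1)$.

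Fix $t\le L$ and put $\Gamma(s):=\int_0^s(x(s'-t)-x(s'))\dd s'$. Since $N\varepsilon=\delta$, it remains to show that the integral of $q_t(x(s))\cdot\dd\Gamma(s)$ over a block is $O_\prec(\sqrt\delta)$. The cancellation is that
\[
\Gamma(s_2)-\Gamma(s_1)=-\int_{-t}^0\bigl(x(s_2+s)-x(s_1+s)\bigr)\dd s\prec\sqrt{\varepsilon(s_2-s_1)},\qquad s_2-s_1\ge1.
\]
As in Young integration, form left-point Riemann--Stieltjes sums over $2^p$ equal pieces of the block. For $p=0$ the sum is $O_\prec(\sqrt\delta)$. Each bisection changes it by $O_\prec(2^p\cdot\varepsilon N2^{-p})=O_\prec(\delta)$. After $O(\ell)$ bisections the pieces have length in $[1,2)$. The sum is then within $O_\prec(N\varepsilon)$ of the integral, because $\Gamma'\prec\sqrt\varepsilon$. This proves \eqref{eq:c1}.
\end{proof}

\subsection{Elimination of the Fast Variable}

\begin{proposition}
\label{prop:likelihood}
Fix an order $j\ge0$ and put $\se:=\eta^{j+1}+\sqrt\varepsilon$. Then, uniformly over a regular set,
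\[
\|\sP_{\bx}-\bar\sP_{\bx}\|_{\TV}\prec\sqrt K\,\se.
\]
The same bound holds for the first $k\le K$ observations.
\end{proposition}

\begin{proof}
\emph{Step 1.} We first truncate the fast process. Put $M:=\exp(\ell^{3/4})$, so that $M\prec1$. Project $Y$ onto the ball of radius $\ell$ at each nonnegative integer time, and clip each $J_i$ to $[M^{-1},M]$.

By Lemma~\ref{lem:ergodic}(a), (D3) and Jensen's inequality, $\E J_i^{\pm p}\le e^{Cp^2}$ for $p\ge1$. Hence the probability that any modification takes place in $O(1/\varepsilon)$ steps is $\negl$. The law of the observations and each fixed cumulant of the block sums change by $\negl$. We keep the same notation for the modified process. By \eqref{eq:mixing}, its law after $L$ steps depends on the starting point only by $\negl$.

\emph{Step 2.} We next show that the block kernel has nearly rank one. For complex $\theta$, define
\begin{equation}
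Q_k^\theta g(y):=\E\bigl[e^{\theta\Sigma_k}g(Y_{kN})\bigm|Y_{(k-1)N}=y\bigr].
\label{eq:kernel}
\end{equation}
By \eqref{eq:chi}, the exponential may be replaced by $\prod_i(1-2\theta J_i)^{-1/2}$. Cut the block into stretches of between $L$ and $2L$ steps. Let $|\theta|\le\theta_*:=c/(LM)$, with $c$ a small absolute constant. The kernel of each stretch then has the form $Q=1\otimes\nu+\Delta$, where $\nu$ is a probability measure and $\Delta$ has norm at most $1/20$ on bounded functions.

Let $\mathcal D$ be the set of complex measures $\pi$ with $\pi(1)=1$ and $\|\pi\|_{\TV}\le2$. For $\pi\in\mathcal D$ we have $|\pi Q1-1|\le1/10$, and $\Phi\pi:=\pi Q/(\pi Q1)$ lies in $\mathcal D$. Moreover,
\[
\Phi\pi-\Phi\pi'=\frac{(\pi-\pi')\Delta-\bigl((\pi-\pi')\Delta1\bigr)\Phi\pi'}{\pi Q1}.
\]
Thus $\Phi$ contracts $\mathcal D$ by the factor $1/6$, and $\pi\mapsto\log\pi Q1$ has Lipschitz constant at most $1/18$.

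Now compose the stretches, of which there are at least $N/(2L)$. For $\pi\in\mathcal D$, the function $\pi Q^\theta_k1$ has an analytic logarithm bounded by $N$. Changing $\pi$ within $\mathcal D$ changes this logarithm by at most one, and changes $\pi Q^\theta_k/(\pi Q^\theta_k1)$ by $\negl$. Define
\[
\cK_k(\theta):=\log\E e^{\theta\Sigma_k},\qquad
r_k^\theta:=e^{-\cK_k(\theta)}Q^\theta_k1,\qquad
l_k^\theta:=e^{-\cK_k(\theta)}\nu_{(k-1)N}Q^\theta_k.
\]
Taking for $\pi$ first a point mass and then $l_k^\theta\in\mathcal D$, we obtain
\begin{equation}
Q^\theta_k=e^{\cK_k(\theta)}\bigl(r^\theta_k\otimes l^\theta_k+\negl\bigr),
\qquad
l^\theta_k(r^{\theta'}_{k+1})=e^{\cB^*_k(\theta,\theta')},
\label{eq:rankone}
\end{equation}
with $|r^\theta_k|\le e$, $|\cK_k|\le N$ and $|\cB^*_k|\le1$ for $|\theta|,|\theta'|\le\theta_*$. By the Markov property,
\[
\cB_k^*(\theta,\theta')=\log\E e^{\theta\Sigma_k+\theta'\Sigma_{k+1}}-\cK_k(\theta)-\cK_{k+1}(\theta'),
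\]
so $\cB_k^*$ generates the mixed cumulants \eqref{eq:cac}.

\emph{Step 3.} We now introduce the exact counterparts of the polynomials. Let $\chi_k$ be the conditional law of $Y_{kN}$ given $A_1,\dots,A_k$. On the disc $\mathbb D:=\{|w|\le2M\ell\}$, whose radius is $O_\prec(1)$, put
\[
\sE^*_k(w):=e^{-w^2/2}\E e^{wZ_k},\qquad
\sC^*_k(w,u):=e^{\cB^*_k(\eta w/\sigma_k,\,\eta u/\sigma_{k+1})},\qquad
\sR^*_k(u):=\chi_k\bigl(r_{k+1}^{\eta u/\sigma_{k+1}}\bigr).
\]
Since $1/\theta_*\prec1$, Cauchy's estimates allow us to truncate $\cK_k$ after degree $j+2$ and $\cB^*_k$ after degree $j$, at cost $O_\prec(\eta^{j+1})$.

Insert Lemma~\ref{lem:cumulants}. After standardization its errors are $O_\prec(\sqrt\varepsilon)$, because $\eta\sqrt\delta=\sqrt\varepsilon$ and $\eta^2N=1$. Every term that remains after subtracting $w^2/2$ carries a factor $\eta$. Replacing block averages by values at $x_{t_k}$ in these terms therefore also costs $O_\prec(\sqrt\varepsilon)$. Hence, uniformly on $\mathbb D$ and $\mathbb D^2$,
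\begin{equation}
\sE^*_k-\sE_k\prec\se,\qquad\sC^*_k-\sC_k\prec\se,\qquad\sR^*_k-1\prec\eta.
\label{eq:symbols}
\end{equation}
The last bound is Cauchy's estimate for $r^\theta_{k+1}$, which equals one at $\theta=0$. Also $\sR_0^*=1$.

\emph{Step 4.} We invert the transform along a shifted line. Let $p_k$ be the conditional density of $Z_k$ given the earlier observations. Fix $|z|\le\ell$ and write $w=z+\mathrm i\omega$. For bounded $g$, with $\chi_k$ evaluated at $Z_k=z$,
\begin{equation}
p_k(z)\chi_k(g)=\frac1{2\pi}\int_\R e^{-zw}\,\E\bigl[e^{wZ_k}g(Y_{kN})\bigm|\cF^A_{k-1}\bigr]\dd\omega.
\label{eq:inversion}
\end{equation}
For $\theta=\eta w/\sigma_k$, the clipping gives
\[
|1-2\theta J_i|^2\ge(1-2J_i\operatorname{Re}\theta)^2\bigl(1+M^{-2}(\operatorname{Im}\theta)^2\bigr).
\]
Also, $\E[e^{zZ_k}\mid\cF^A_{k-1}]=e^{z^2/2}\sE^*_k(z)\sR^*_{k-1}(z)\le2e^{z^2/2}$. The integrand in \eqref{eq:inversion} is therefore at most
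\[
2\|g\|_\infty e^{-z^2/2}\Bigl(1+\frac{\omega^2}{N\sigma_k^2M^2}\Bigr)^{-N/4}.
\]
This justifies the inversion and shows that the range $|\omega|>M\ell$ contributes $\phi(z)\|g\|_\infty\negl$.

On the remaining range use \eqref{eq:rankone} and the identity $e^{-zw+w^2/2}=2\pi\phi(z)\phi(\omega)$. Let $\cH^*_z$ denote $\cH_z$ with the integral restricted to $|\omega|\le M\ell$. Taking $g=1$ and then $g=r_{k+1}^{\eta u/\sigma_{k+1}}$, we find, for $|z|\le\ell$ and $|Z_k|\le\ell$,
\begin{equation}
\begin{aligned}
p_k(z)&=\phi(z)\bigl(\cH^*_z[\sE^*_k\sR^*_{k-1}]+\negl\bigr),\\
\sR^*_k(u)&=1+\frac{\cH^*_{Z_k}[\sE^*_k\sR^*_{k-1}(\sC^*_k(\cdot,u)-1)]}{\cH^*_{Z_k}[\sE^*_k\sR^*_{k-1}]}+\negl.
\end{aligned}
\label{eq:exact}
\end{equation}
The exponential moment at $z=\pm\ell$ also gives $\Prob(|Z_k|>\ell\mid\cF^A_{k-1})=\negl$.

\emph{Step 5.} Finally, we compare \eqref{eq:exact} with \eqref{eq:normalized} on $[-\ell,\ell]^K$. In \eqref{eq:normalized} we may replace $\cH_z$ by $\cH^*_z$ at cost $\negl$. The functional $\cH^*_z$ has norm at most one for the supremum norm on $\mathbb D$, and all six functions in \eqref{eq:symbols} and \eqref{eq:normalized} are $1+O_\prec(\eta)$ there.

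Because of the factor $\sC-1$, the update has Lipschitz constant $O_\prec(\eta)$ in $\sR$ and in $\sE$. Its Lipschitz constant in $\sC$ is bounded. Thus
\[
\sup_{\mathbb D}|\sR^*_k-\sR_k|\le\tfrac12\sup_{\mathbb D}|\sR^*_{k-1}-\sR_{k-1}|+O_\prec(\se).
\]
It follows that $\sR^*_k-\sR_k\prec\se$ and $p_k/\bar p_k-1\prec\se$, uniformly in $k$.

Both densities have mass $1+\negl$ on $[-\ell,\ell]$, so
\[
\int_{-\ell}^\ell\sqrt{p_k\bar p_k}=\frac12\int_{-\ell}^\ell\Bigl(p_k+\bar p_k-\bigl(\sqrt{p_k}-\sqrt{\bar p_k}\bigr)^2\Bigr)\ge1-O_\prec(\se^2).
\]
Integrating successively in $Z_K,\dots,Z_1$ shows that the Hellinger affinity of $\sP_{\bx}$ and $\bar\sP_{\bx}$ is at least $1-O_\prec(K\se^2)$. The Cauchy--Schwarz inequality now gives the total variation bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
For positive finite measures $\rho,\rho'$ with normalizations $\Pi,\Pi'$, the triangle inequality gives $\rho(1)\|\Pi-\Pi'\|_{\TV}\le2\|\rho-\rho'\|_{\TV}$. This also holds for $\rho'=0$ and any probability measure $\Pi'$. Apply it to the two unnormalized posteriors and integrate over the observations. The left side of \eqref{eq:main} is then at most twice the prior mean of the distance in Proposition~\ref{prop:likelihood}. Use that proposition on $\cX$. Off $\cX$, the distance is at most $3$ by Lemma~\ref{lem:wellposed}.
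\end{proof}

\subsection{Proof of Theorem~\ref{thm:cascade}}

We first show that each coefficient becomes visible above its threshold.

\begin{lemma}
\label{lem:visible}
Let $g$ be a coefficient of level $i\ge-1$, let $\alpha_i<\alpha<1$, and let $t<T$. There are $\cF^A_K$-measurable statistics that converge in probability to $\int_0^tg(X_s)\dd s$.
\end{lemma}

\begin{proof}
All sums run over $k\le t/\delta$. Conditionally on $X$, Lemmas~\ref{lem:ergodic} and \ref{lem:cumulants} show that $Z_k$ has bounded moments of every order, mean $O_\prec(\sqrt\varepsilon)$ and variance $1+o(1)$. Adjacent blocks have covariance $o(1)$. Moments factor across a gap of one whole block, up to $\negl$. So if $G_k$ is a polynomial of fixed degree in a fixed number of consecutive residuals, with bounded coefficients, then
\begin{equation}
\operatorname{Var}\Bigl(\delta\sum_kG_k\Bigm|X\Bigr)=O(\delta).
\label{eq:variance}
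\end{equation}
In particular, $\delta\sum_kA_k$ works for $\kappa_1$.

\emph{Step 1.} We record two estimates for the slow level. By localization, we may assume here that the It\^o process $\kappa_1(X)$ has bounded coefficients that are Lipschitz functions of $X$, and that $f,\sigma_X$ are bounded.

Consider a fixed linear combination of $\bar v_k,\bar v_{k+1},\dots$ whose weights sum to zero. Freezing the diffusion coefficient at $t_{k-1}$ writes it as a conditionally centered Gaussian variable of size $\sqrt\delta$, plus a remainder that is $O(\delta)$ in every $L^p$. For $d_k:=\bar v_{k+1}-\bar v_k$, the Gaussian part is the Wiener integral of a hat function. The squared hat has integral $2\delta/3$, and the product of two adjacent hats has integral $\delta/6$. So the Gaussian part of $d_k^2-4d_kd_{k+1}$ has conditional mean zero. The same is true of the cube of any zero-sum combination $d'_k$, by symmetry.

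These Gaussian terms split into finitely many martingale difference sequences. Adding the remainders gives
\begin{equation}
\sum_k(d_k^2-4d_kd_{k+1})=O_\Prob(\sqrt\delta),\qquad\sum_k(d'_k)^3=O_\Prob(\delta).
\label{eq:level}
\end{equation}

\emph{Step 2.} We recover $\kappa_2$ for $\alpha>2/5$. Write $\Delta_k:=A_{k+1}-A_k=d_k+\eta n_k$, where $n_k:=\sigma_{k+1}Z_{k+1}-\sigma_kZ_k$. Consider
\[
\frac{N\delta}6\sum_k(\Delta_k^2-4\Delta_k\Delta_{k+1}).
\]
We have $\E[n_k^2-4n_kn_{k+1}\mid X]=6\kappa_2(X_{t_k})+o(1)$. By \eqref{eq:variance}, the terms quadratic in $n$ therefore converge to $\int_0^t\kappa_2(X_s)\dd s$. The mixed terms have conditional mean $O_\prec(\delta)$ and conditional standard deviation $O_\prec(\delta\sqrt N)$. By \eqref{eq:level}, the terms quadratic in $d$ are $O_\Prob(\delta^{5/2}/\varepsilon)$. All these errors vanish for $\alpha>2/5$.

\emph{Step 3.} We recover the coefficients of level $i\ge1$. Here $\alpha>1/2$, so $N\delta$ tends to zero polynomially. If $g=\kappa_r$, put $(a,c)=(r,0)$. If $g=\beta_{a,c}$, put $r=a+c$. Following \cite{Good}, let $\varpi:=e^{2\pi\mathrm i/r}$ and
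\[
D_k:=\sqrt N\sum_{p=1}^r\varpi^pA_{k+3p}.
\]
Since the weights sum to zero, $D_k$ is an affine function of the residuals with bounded coefficients. We use the statistic
\[
\frac{\delta}{r\eta^i}\sum_kD_k^aD_{k+1}^c.
\]
By \eqref{eq:variance}, its conditional variance is $O(\delta N^i)$, which tends to zero because $\alpha>\alpha_i$.

It remains to compute the conditional mean. The pairs $(A_{k+3p},A_{k+1+3p})$ are separated by whole blocks. Up to $\negl$, a joint cumulant of order $q$ of $(D_k,D_{k+1})$ is therefore $\sum_p\varpi^{pq}c_p$, where $c_p$ is the corresponding cumulant of $\sqrt N$ times the $p$th pair.

For $q<r$ we have $\sum_p\varpi^{pq}=0$, so only the variation of $c_p$ in $p$ contributes. By Lemma~\ref{lem:cumulants}, this is $O_\prec(\sqrt{N\delta})$ for $q=1$ and $O_\prec(\sqrt\delta)$ for $2\le q<r$. For $q=r$, the cumulant is $r\eta^i(g(X_{t_k})+o(1))$. The moment--cumulant formula gives
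\begin{equation}
\E[D_k^aD_{k+1}^c\mid X]=r\eta^i\bigl(g(X_{t_k})+o(1)\bigr)+O_\prec(N\delta).
\label{eq:bias}
\end{equation}
If $i\ge2$, then $\alpha>2/3$ and $N\delta\le\sqrt\delta$ for small $\varepsilon$. As $\sqrt\delta/\eta^i$ tends to zero polynomially, the last term is negligible.

If $i=1$, then $g=\kappa_3$, and we write that term out. It equals
\[
N^{3/2}(d_k')^3+O_\prec(\delta\sqrt N+\sqrt\varepsilon),\qquad d'_k:=\sum_p\varpi^p\bar v_{k+3p}.
\]
By \eqref{eq:level}, it contributes $O_\Prob((N\delta)^2)+O_\prec(N\delta+\sqrt\delta)$ to the statistic. This tends to zero.
\end{proof}

The next lemma shows that the motion of the slow factor hides $\kappa_2$ when the window is long.

\begin{lemma}
\label{lem:masking}
Let $\alpha<2/5$, and suppose that $\sigma_X$ is invertible and $\nabla\kappa_1\ne0$ everywhere. Then the total variation distance between the laws of $(X_{t_k},A_k)_{k\le K}$ and $(X_{t_k},\bar v_k)_{k\le K}$ tends to zero.
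\end{lemma}

\begin{proof}
\emph{Step 1.} We reduce to one block. By Proposition~\ref{prop:likelihood} with $j=0$, we may replace $A_k$ by $\bar v_k+\eta\sigma_k\xi_k$. Here the $\xi_k$ are independent standard normal variables conditioned on $[-\ell,\ell]$, independent of $X$.

Choose a ball that contains the path of $X$ with probability close to one. Outside a larger ball, modify $f,\sigma_X,\kappa_1,\kappa_2$ so that they belong to $C_b^\infty$ and $\kappa_2$ is bounded below. The two sequences are Markov chains whose transitions depend only on $X_{t_{k-1}}$. We stop both when this variable leaves the smaller ball.

Put $u_0:=\varepsilon/\delta^2$. It suffices to show that the two transition laws from a point $x$ of the ball have Hellinger distance $O(u_0)$. Indeed, multiplying affinities then bounds the squared distance of the chains by $O(Ku_0^2)=O(\varepsilon^2/\delta^5)$, which tends to zero.

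\emph{Step 2.} We bound the Fisher information for the noise variance. For $X_0=x$ and $0\le u\le u_0$, set
\[
G^u:=\delta^{-1/2}\bigl(X_\delta-x,\ \bar v_1-\kappa_1(x)\bigr)+\bigl(0,\sqrt u\,\sigma_1\xi_1\bigr)\in\R^{m+1}.
\]
The two transition laws correspond to $u=0$ and $u=u_0$. The variables $G^u$ and $\sigma_1$ are uniformly bounded in every Malliavin--Sobolev space of $W^X$. In every $L^p$, the norms $\|D\sigma_1\|$ and $\|DG^0-g\|$ in $L^2(0,\delta)$ are $O(\sqrt\delta)$, where
\[
g(s):=\delta^{-1/2}\begin{pmatrix}\sigma_X(x)\\(1-s/\delta)\nabla\kappa_1(x)^\top\sigma_X(x)\end{pmatrix}.
\]
By hypothesis, the Gram matrix of $g$ is uniformly positive definite.

Let $\Theta\in[0,1]$ be a smooth cutoff of $\|DG^0-g\|^2+\|D\sigma_1\|^2$, equal to one near zero and with small support. Then $\Prob(\Theta\ne1)=\negl$. Since $\sqrt{u_0}\,\ell\le1$, the Malliavin matrix of $G^u$ is uniformly positive definite on the support of $\Theta$.

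The truncated normal law satisfies $\E[\xi_1\psi(\xi_1)]=\E[\mathsf t\,\psi'(\xi_1)]$, where $\mathsf t:=1-\phi(\ell)/\phi(\xi_1)\in[0,1]$. Let $q_u$ be the law of $G^u$ under the measure $\Theta^4\dd\Prob$. For $\psi\in C_b^\infty(\R^{m+1})$,
\[
\frac{\mathrm d}{\mathrm du}q_u(\psi)=\frac12\E\bigl[\Theta^4\mathsf t\,\sigma_1^2\,\partial_{m+1}^2\psi(G^u)\bigr]=\E\bigl[\Theta^2H_u\,\psi(G^u)\bigr],\qquad\E H_u^2\le C.
\]
The second equality uses the Malliavin integration by parts formula twice, conditionally on $\xi_1$ \cite[Section~2.1]{Nualart}. Each use differentiates the weight once, so a factor $\Theta^2$ remains. The inverse Malliavin matrix is needed only on the support of $\Theta$.

Hence $|\frac{\mathrm d}{\mathrm du}q_u(\psi)|\le Cq_u(\psi^2)^{1/2}$, which says that $(q_u)$ has bounded Fisher information. Hellinger distance is bounded by the integral of the square root of the Fisher information, so $q_0$ and $q_{u_0}$ are at distance $O(u_0)$. Restoring the discarded mass adds $\negl$.
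\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Let $\cG:=\sigma(F_j(X_t):t\le T)$, and let $\varphi$ be bounded and continuous. Decompose
\[
\varphi(X_T)=\Psi_1+\Psi_2,\qquad\Psi_1:=\E[\varphi(X_T)\mid\cG].
\]

\emph{Step 1.} We show that the filter recovers $\Psi_1$. The integrals $\int_0^tF_j(X_s)\dd s$, $t<T$, generate $\cG$. So $\Psi_1$ is an $L^1$ limit of bounded continuous functions of finitely many of them. By Lemma~\ref{lem:visible}, it is an $L^1$ limit of $\cF^A_K$-measurable variables. Hence $\E[\Psi_1\mid\cF^A_K]\to\Psi_1$ in $L^1$.

\emph{Step 2.} We show that $\E[\Psi_2\mid\cF^A_K]\to0$ in $L^1$. Equivalently, we need $\E[\Psi_2\psi(A_1,\dots,A_K)]\to0$ uniformly over measurable $|\psi|\le1$.

If $j\ge0$, the reduced measure $\bar\sP_X$ of order $j$ is $\cG$-measurable, and $\E[\Psi_2\mid\cG]=0$. The expectation therefore equals $\E[\Psi_2\,(\sP_X-\bar\sP_X)(\psi)]$. This tends to zero by Proposition~\ref{prop:likelihood}, since $\alpha<\alpha_{j+1}$.

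If $j=-1$, approximate $\Psi_2$ in $L^1$ by a bounded continuous functional of the path, and then by a function of $(X_{t_k})_{k\le K}$. Lemma~\ref{lem:masking} lets us replace $(A_k)$ by $(\bar v_k)$ with error $o(1)$, uniformly in $\psi$. The latter sequence is $\cG$-measurable, so the resulting expectation against $\Psi_2$ is zero.

Since $X_{t_K}\to X_T$, the two steps give $\pi^\varepsilon_K(\varphi)\to\Psi_1$ in $L^1$. Applying this to a countable convergence-determining family proves \eqref{eq:cascade}.
\end{proof}

\subsection{Continuous-Time Zakai Limits at the Critical Windows}

Fix $j\ge1$ and put $\hat\beta_{0,j}:=-\sum_{c=1}^{j-1}\binom jc\hat\beta_{j-c,c}$. Define $h=(h^0,\dots,h^j):\R^m\to\R^{j+1}$ by
\[
h^0:=\frac{\hat\kappa_{j+2}}{\sqrt{(j+2)!}},\qquad h^c:=\frac{\hat\beta_{j-c,c}}{\sqrt{(j-c)!\,c!}},\quad1\le c\le j.
\]
For $j=1$, the only nonzero component is the skewness $\hat\kappa_3/\sqrt6$.

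\begin{theorem}[Critical windows]
\label{thm:zakai}
Let Assumption~\ref{ass:main} hold, let $j\ge1$, and suppose that $\varepsilon^j/\delta^{j+1}\to\lambda\in(0,\infty)$. Assume that $F_{j-1}$ is constant and $F_j$ is bounded. Let
\[
\dd\mathcal Y_t=\sqrt\lambda\,h(X_t)\dd t+\dd B_t,\qquad\mathcal Y_0=0,
\]
where $B$ is a standard Brownian motion independent of $X$. Then $(X,\pi^\varepsilon_K)$ converges in law to $(X,\Law(X_T\mid\mathcal Y_t,\,t\le T))$. The limit filter is $\rho_T/\rho_T(1)$, where $\rho_0=\Law(X_0)$ and, with $\cL^X$ the generator of $X$,
\begin{equation}
\dd\rho_t(\varphi)=\rho_t(\cL^X\varphi)\dd t+\sqrt\lambda\,\rho_t(\varphi h)^\top\dd\mathcal Y_t,\qquad\varphi\in C_c^\infty(\R^m).
\label{eq:zakai}
\end{equation}
\end{theorem}

\begin{proof}
Here $\alpha=\alpha_j<\alpha_{j+1}$. By Proposition~\ref{prop:likelihood} and the quotient inequality, we may work in the reduced model of order $j$. We normalize each $\bar p_k$ on $[-\ell,\ell]$, at cost $\negl$. Since $\kappa_1$ and $\kappa_2$ are constant, the residuals $Z_k$ do not depend on the path. As reference law we take $\mathbb Q:=\bar\sP_{\mathbf 0}$, which belongs to the constant path at the origin. For a coefficient $g$, write $\tilde g:=g-g(0)$.

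\emph{Step 1.} We first expand the one-step likelihood ratio. Only coefficients of level $j$ depend on the path, so \eqref{eq:polynomials} gives
\[
\sE^{\bx}_k-\sE^{\mathbf 0}_k=\eta^j\Bigl(\tilde h^0\frac{w^{j+2}}{\sqrt{(j+2)!}}+\tilde h^j\frac{w^j}{\sqrt{j!}}\Bigr),
\qquad
\sC^{\bx}_k-\sC^{\mathbf 0}_k=\eta^j\sum_{c=1}^{j-1}\tilde h^c\frac{w^{j-c}u^c}{\sqrt{(j-c)!\,c!}},
\]
with $\tilde h$ evaluated at $x_{t_k}$. The Lipschitz bounds in Step~5 of the proof of Proposition~\ref{prop:likelihood} give first $\sR^{\bx}_k-\sR^{\mathbf 0}_k\prec\eta^j$, and then
\[
\sR^{\bx}_k-\sR^{\mathbf 0}_k=\cH_{Z_k}[\sC^{\bx}_k-\sC^{\mathbf 0}_k]+O_\prec(\eta^{j+1}).
\]
Define $V_k\in\R^{j+1}$ by
\[
V^0_k:=\frac{\He_{j+2}(Z_k)}{\sqrt{(j+2)!}},\qquad
V^c_k:=\frac{\He_{j-c}(Z_{k-1})\He_c(Z_k)}{\sqrt{(j-c)!\,c!}},\quad1\le c\le j.
\]
For $k\ge2$ and $\bx$ in a regular set, \eqref{eq:normalized} now yields
\begin{equation}
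\frac{\bar p^{\bx}_k(Z_k)}{\bar p^{\mathbf 0}_k(Z_k)}-1=\eta^j\,\tilde h(x_{t_k})\cdot V_k+O_\prec(\se).
\label{eq:score}
\end{equation}
For $k=1$, the left side is $O_\prec(\eta^j)$.

\emph{Step 2.} We next find the limit of the likelihood ratio $\Lambda^\varepsilon(\bx):=\mathrm d\bar\sP_{\bx}/\mathrm d\mathbb Q$. Under $\mathbb Q$, the left side of \eqref{eq:score} is a martingale difference. So we may replace $V_k$ by $V'_k:=V_k-\E^{\mathbb Q}[V_k\mid\cF^A_{k-1}]$, and the remainder is then a martingale difference too. Its sum is negligible, because $K\se^2\prec\eta^2$.

The conditional densities are $\phi\,(1+O_\prec(\eta))$ on $[-\ell,\ell]$. Orthogonality of the Hermite polynomials therefore gives
\[
V'_k\prec1,\qquad\E^{\mathbb Q}[V'_kV_k'^\top\mid\cF^A_{k-2}]=I_{j+1}+O_\prec(\eta).
\]
Hence $\delta\sum_{k\le t/\delta}V_k'V_k'^\top\to tI_{j+1}$ in probability. Also $\eta^j/\sqrt\delta\to\sqrt\lambda$. Expand the logarithm to second order and apply the martingale central limit theorem \cite[Theorem~3.2]{HH}. Jointly for any finite set of paths, under $\mathbb Q$,
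\[
\Lambda^\varepsilon(\bx)\Longrightarrow\Lambda(\bx):=\exp\Bigl(\sqrt\lambda\int_0^T\tilde h(x_t)\cdot\dd B'_t-\frac\lambda2\int_0^T|\tilde h(x_t)|^2\dd t\Bigr),
\]
where $B'$ is a standard Brownian motion.

\emph{Step 3.} Finally, we integrate over the prior. Under the product of $\mathbb Q$ and the law of $X$, the variables $\Lambda^\varepsilon(X)$ are nonnegative, have mean one, and have a limit in law of mean one. They are therefore uniformly integrable.

For $|\varphi|\le1$, consider $\int\varphi(x_T)\Lambda^\varepsilon(\bx)\Prob(X\in\mathrm d\bx)$. Truncate $\Lambda^\varepsilon$ at height $R$, and replace the integral by an average over $p$ independent copies of $X$. The $L^1$ error is at most $\E(\Lambda^\varepsilon(X)-R)^++R/\sqrt p$. The same holds for $\Lambda$. By Step~2, finitely many such integrals thus converge in law, jointly with $X$ and $\Lambda^\varepsilon(X)$.

Taking ratios and changing measure by $\Lambda^\varepsilon(X)$ gives the convergence of $(X,\pi^\varepsilon_K)$. The limit is the Kallianpur--Striebel formula for the observation $\mathcal Y_t-\sqrt\lambda\,h(0)t$, which generates the same filtration as $\mathcal Y$. Since $h$ is bounded, \eqref{eq:zakai} is the usual Zakai equation \cite[Chapter~3]{BC}.
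\end{proof}

\section{Examples and Sharpness of the Thresholds}
\label{sec:examples}

The first transition is already present in a standard model. Let $X^1,X^2$ and the fast factor be independent Ornstein--Uhlenbeck (OU) processes, the last with invariant law $\mathcal N(0,1)$. Let
\[
v(x,y)=\exp\bigl(x_1+e^{x_2}y-\tfrac12e^{2x_2}\bigr).
\]
Then $\kappa_1=e^{x_1}$, and $\kappa_2$ is strictly increasing in $x_2$. By Theorem~\ref{thm:cascade}, the posterior of the volatility-of-volatility factor $X^2_T$ tends to its prior if $\alpha<2/5$. By Lemma~\ref{lem:visible}, it concentrates at the true value if $\alpha>2/5$. We now show that all the later transitions occur as well.

\begin{proposition}
\label{prop:sharp}
For every $j_*\ge1$ there is a model satisfying Assumption~\ref{ass:main} with the following properties. The fast factor is a scalar OU process, the coordinates of $X$ are independent OU processes, $F_{j_*}$ is bounded, and $\nabla\kappa_1\ne0$. There are integers $1=n_{-1}<n_0<\dots<n_{j_*}=m$ such that, for each $j\le j_*$, the vector $F_j(x)$ is an injective function of $(x_1,\dots,x_{n_j})$ alone.
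\end{proposition}

In this model, for $j\le j_*$ and $\alpha_j<\alpha<\alpha_{j+1}$, the limit filter knows the first $n_j$ coordinates exactly and learns nothing about the others. If $1\le j\le j_*$ and we freeze all coordinates except $x_{n_j}$, Theorem~\ref{thm:zakai} applies with an injective $h$. The remaining factor is then invisible for $\alpha<\alpha_j$, observed in white noise at the critical window, and recovered exactly for $\alpha>\alpha_j$.

\begin{proof}
Let $\dd Y=-Y\dd s+\sqrt2\dd W$, with invariant law $\mu=\mathcal N(0,1)$. Regard the coefficients \eqref{eq:cumulants} as functions of $v\in\mathcal V:=\R+C_c^\infty(\R)$. A cumulant of $r$ variables is the diagonal of an $r$-linear form in $v$. By Davydov's inequality, this form is bounded by $C\prod_i\|v_i\|_{L^{p_i}(\mu)}$ whenever $\sum_i1/p_i<1$.

Let $n_j$ be the maximal rank of the differential $\mathrm dF_j$ on $\mathcal V$. Since minors are polynomials, finitely many of these maxima can be attained simultaneously at a strictly positive $v$.

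\emph{Step 1.} We construct spikes that affect only the highest cumulant. Fix $j\ge0$, and put $r:=j+2$ and $p:=r-1/2$. For integers $q\to\infty$, let $\psi_q$ be $\exp(q^2/(2r-1/2))$ times a smooth function with values in $[0,1]$, equal to one on $[q,q+1]$ and supported in $[q-1,q+2]$. Then $\|\psi_q\|_{L^p(\mu)}\to0$.

With probability at least $e^{-q^2/2-O(q)}$, the stationary process stays in $[q,q+1]$ throughout $[0,c/q]$. Since $r/(2r-1/2)>1/2$, the variance function $v+\psi_q$ with $v>0$ gives $\E\zeta_1^r\ge e^{cq^2}$ for large $q$.

Joint moments of order below $r$ stay bounded, and those of order $r$ are nonnegative. So each term of the series for $\kappa_r(v+\psi_q)$ is at least $-C$, and the diagonal term is at least $e^{cq^2}-C$. The terms of diameter greater than $q^3$ have total size $o(1)$, by mixing. Therefore $\kappa_r(v+\psi_q)\to\infty$.

\emph{Step 2.} We deduce that $n_j>n_{j-1}$. Suppose instead that the two are equal. Choose $v>0$, a vector $G$ of $n_{j-1}$ components of $F_{j-1}$, and as many directions $e_i\in\mathcal V$, such that the matrix $\mathrm dG(v)[e]$ is invertible.

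The components of $G$ have degree at most $r-1$, so $\mathrm dG$ is continuous for the $L^p(\mu)$ norm. For large $q$, the matrix therefore stays uniformly invertible along $v_t:=v+t\psi_q$, $0\le t\le1$. Equality of the ranks forces $\mathrm d\kappa_r(v_t)=c_t\cdot\mathrm dG(v_t)$. Testing against the bounded functions $e_i$ shows that $c_t$ is bounded uniformly in $t$ and $q$. Hence
\[
\kappa_r(v+\psi_q)-\kappa_r(v)=\int_0^1c_t\cdot\mathrm dG(v_t)[\psi_q]\dd t\longrightarrow0,
\]
which contradicts Step~1.

\emph{Step 3.} We choose coordinates. Take $v>0$ at which every $F_j$, $j\le j_*$, has maximal rank. Select components $G_1=\kappa_1,G_2,\dots,G_m$ with independent differentials at $v$, the first $n_j$ of which belong to $F_j$. They form local coordinates on a suitable $m$-dimensional affine subspace through $v$.

On a small coordinate cube, $\mathrm dF_j$ lies in the span of $\mathrm dG_1,\dots,\mathrm dG_{n_j}$. So $F_j$ depends only on these coordinates, and it determines them. Map $\R^m$ onto a smaller open cube by a diffeomorphism acting on each coordinate separately. This defines a smooth function $v(x,y)$, bounded above and away from zero, with the required properties.
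\end{proof}

\section{Discussion and Concluding Remarks}
\label{sec:discussion}

In the model \eqref{eq:slow}--\eqref{eq:obs}, the fast factor can be removed from the filter at every window $\delta\asymp\varepsilon^\alpha$ with $0<\alpha<1$. However, no single finite list of cumulants serves for all windows and all models. The convexity-adjusted mean is the first term of a hierarchy, and the window $\sqrt\varepsilon$ is the point at which skewness starts to carry information. Beyond $\alpha=2/3$, the dependence between adjacent blocks carries information too, even though each block contains very many mixing times.

Several questions remain open. Theorem~\ref{thm:reduction} applies at all the critical windows, but we have identified the limit there only for $j\ge1$ and constant $F_{j-1}$. In general, a boundary cumulant of level $j$ partly imitates a change of order $1/N$ in $\kappa_j$, so the answer may depend on fine properties of the prior. We have also not treated feedback from the fast factor to the slow one, leverage, several assets, or price sampling on a scale much finer than $\varepsilon$.

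\end{document}
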